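# Monotone Off-policy Learning for Multiple Loggers under Pooled Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs from several historical policies are pooled in the hope of learning a better policy, yet adding records from one logger can make the learned policy worse. We show that this can be avoided exactly. For bounded losses, a finite policy class, and known fixed loggers, we construct a learner whose expected risk is non-increasing in the sample size of every logger, in every environment. The learner returns a mixture of policies in the class. It also satisfies a pessimistic oracle inequality, governed by the divergences of the comparator and of a default mixture from the *pooled* logging policy, so no single logger has to cover anything. The inequality holds up to an additive tolerance that costs only a logarithm. It requires logarithmically many records in each nonempty log, and a total size at most exponential in the inverse tolerance. We then prove that monotone learners over the class must pay for the coverage of their default, must pay for the largest importance weight, and can fail to learn when each logger supplies one record. A variant of the learner is monotone and universally consistent under pooled overlap.

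## 1 Introduction

Recommendation, search and advertising systems run many policies in parallel, and each leaves a log of bandit feedback. Combining these logs is delicate. Agarwal et al. [1] observed that the naive inverse propensity score (IPS) estimator can be improved by discarding data. He et al. [2] took the step from evaluation to learning. For the balanced IPS estimator and a fixed policy $h$, they proved that with probability $1-\eta$,

$$
R(h)\le \hat R_{bal}(h)+O\left(\sqrt{\frac{d_2(h)\log(1/\eta)}{n}}+\frac{M(h)\log(1/\eta)}{n}\right). \tag{1}
$$

Here $d_2(h)$ and $M(h)$ are the second moment and the maximum of the importance weight of $h$ against the pooled logger. Their replay experiment [2, Figure 1] shows that the difficulty persists in learning. As one log grows sixteenfold, the loss of their constrained naive learner rises from about 3.54 to 3.99, while their weighted learner improves.

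This raises a basic question. *Can a learner be guaranteed never to suffer from more data, whichever logger supplies it, and still use the pooled data efficiently?* A bound such as (1) does not answer it, because the risk can rise while an upper bound on it falls.

Monotone learners are known for classification from one i.i.d. source [3, 4]. They update at widely spaced sample sizes, and in [4] the gain in accuracy between updates pays for the chance of a bad update. Several loggers leave no such margin. Doubling one log can change the joint law of all the estimates while leaving the attainable accuracy unchanged. Moreover, the risk of a policy may be identified only after the logs are pooled.

Our solution has two parts. We first build a pessimistic estimate of the best attainable improvement, whose expectation increases with pooled coverage by Jensen's inequality. We then build a policy whose true expected improvement tracks this estimate closely enough to inherit its monotonicity.

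The contributions are as follows. Losses lie in $[0,1]$, and the $J$ loggers are fixed and known.

- **Exact monotonicity.** For any finite class and any default mixture $\pi$ with weights at least $\kappa>0$, the expected risk of our learner is non-increasing in each of $n_1,\dots,n_J$. This needs no overlap or sample size condition (Theorem 4.3).

- **A pessimistic oracle inequality.** Tune the learner to a bound $n_{\max}$ on the total size $n$, and put $\Lambda=\log(Jn_{\max}/\kappa)$. If each nonempty log has at least $C\Lambda$ records, the expected regret against every $h$ in the class is
$$
O\left(\sqrt{\frac{(d_2(h)+d_2(\pi))\Lambda}{n}}+\frac{(M(h)+M(\pi))\Lambda}{n}\right)
$$
(Corollary 4.4).

- **The price of monotonicity.** For monotone learners that return mixtures of the class, neither the default's term nor the term linear in $M/n$ can be removed. One record per logger does not suffice (Section 5).

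- **Universal consistency.** A variant is monotone and approaches the optimal risk over all policies, provided the loggers whose logs grow jointly give every action probability bounded away from zero (Section 6).

Section 2 gives the setting and related work. Section 3 analyzes the pessimistic estimate, and Section 4 turns it into a learner. One technical lemma is proved in the appendix.

## 2 Preliminaries

### 2.1 Problem Setting

Contexts lie in a measurable space $\mathcal X$ and actions in a finite set $\mathcal Y$. An *environment* consists of a context distribution $P$ and a conditional law of the loss $\delta\in[0,1]$ given $(x,y)$. Both are unknown. The risk of a policy $h$ is $R(h)=\mathbb E_{x\sim P,\,y\sim h(\cdot|x)}[\delta]$.

The loggers $h_1,\dots,h_J$ are fixed policies, known as functions. Logger $j$ supplies $n_j\ge0$ records $z=(x,y,\delta)$, and all records are independent. Write $\mathbf n=(n_1,\dots,n_J)$, $n=\sum_jn_j$ and $h_{avg}=\sum_jn_jh_j/n$. With the convention $0/0=0$, let

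$$
d_2(h)=\mathbb E_x\sum_y\frac{h(y|x)^2}{h_{avg}(y|x)},\qquad M(h)=\sup_{x,y}\frac{h(y|x)}{h_{avg}(y|x)}.
$$

Let $\mathcal H$ be a list of $N\ge2$ policies, and let $\bar M=\max_{h\in\mathcal H}M(h)$. A *learner* maps the logs to a mixture $\hat h$ of $\mathcal H$. Risk is linear, so this is equivalent to selecting one policy at random. The output on empty logs is the learner's *default*, $\pi=\sum_h\pi_hh$. We put $\kappa=\min_h\pi_h$, so that $N\kappa\le1$.

**Definition.** A learner is *monotone* if, in every environment, $\mathbf n\le\mathbf n'$ coordinatewise implies $\mathbb E_{\mathbf n'}R(\hat h)\le\mathbb E_{\mathbf n}R(\hat h)$.

In particular, a monotone learner is never worse than its default in expectation.

### 2.2 Related Work

The balanced estimator of [1] is the balance heuristic of Veach and Guibas [5]. Kallus et al. [6] derived the efficiency bound for multi-logger evaluation, and Huh and Seo [7] study optimal IPS weights. These results concern the variance of an estimate rather than the risk of a learned policy.

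Pessimistic learning goes back to counterfactual risk minimization [8]. Later methods have regret bounds that involve only the coverage of the comparator [9, 10, 11]. They do not guarantee monotonicity, and Section 5 shows that such bounds are incompatible with it when there are several loggers. Doroudi et al. [12] noted a related defect: importance sampling may select the worse of two policies most of the time.

Monotone learning was raised by Devroye et al. [13] and Viering et al. [14]. Mhammedi [15] obtained it for bounded losses with high probability, and in expectation up to an additive term. Pestov [3] and Bousquet et al. [4] obtained it exactly for classification from one source. From [4] we take the idea of withholding a little performance and releasing it as data arrive. We know of no published exact guarantee in the sample sizes of several different sources.

Several tools are borrowed. Our scores are a Poisson version of logarithmic smoothing [11], and the product inside them is the Poisson estimator of an exponential [16]. We aggregate them in the manner of an optimized certainty equivalent [17]. Our use of Jensen's inequality parallels the proof that importance weighted variational bounds tighten with more samples [18].

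## 3 Generalization Error Analysis

Fix a default $\pi$ with $\kappa>0$, and a tolerance $\eta$ such that $1/\eta\ge8$ is an integer. Define

$$
f_h=\pi-h,\qquad \bar f=\max_{h\in\mathcal H}|f_h|,\qquad \Delta_h=R(\pi)-R(h).
$$

Since $\sum_h\pi_h\Delta_h=0$, we have

$$
\max_{h\in\mathcal H}|\Delta_h|\le\kappa^{-1}\max_{h\in\mathcal H}\Delta_h. \tag{2}
$$

**Levels.** Level $k=0,1,\dots$ has the parameters

$$
\epsilon=\eta4^{-k},\quad Z=\frac{J}{\kappa\epsilon},\quad \ell=30\log Z,\quad \zeta=e^{-\ell},\quad \bar\lambda=\frac{2000\,\ell}{\epsilon},\quad \mu=\frac{2\bar\lambda^2}{\ell}.
$$

At this level, let $m_j$ be the largest power of two with $6\ell\le m_j\le\min\{n_j/2,\,2^{1/\epsilon}\}$, or $m_j=0$ if there is none. The pooled coverage is $S(x,y)=\sum_jm_jh_j(y|x)$.

Level 0 is always *available*. Level $k\ge1$ is available if $n\ge1/\epsilon$ and $S\ge\mu\bar f$ everywhere. We work at the highest available level. This level is non-decreasing in $\mathbf n$, and within a level so is $\mathbf m=(m_j)$.

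**Scores.** Let $\nu$ be the measure $P(dx)\,S(x,y)\,\mathbb P(d\delta\,|\,x,y)$ on records. Put

$$
X_h(z)=\frac{f_h(x,y)\,\delta}{S(x,y)},\qquad B_h=\sup\frac{|f_h|}{S},\qquad V_h=\int X_h^2\,d\nu .
$$

If $B_h<\infty$, then $\int X_h\,d\nu=\Delta_h$ and $V_h\le2B_h$. Define an index set and confidence widths by

$$
\mathcal I=\Big\{(h,\lambda):\ \lambda\in\{\ell,2\ell,\dots,\bar\lambda\},\ \lambda B_h\le\tfrac1{200}\Big\},\qquad s_{h,\lambda}=\lambda V_h+\frac{\ell}{\lambda}.
$$

Let $\mathcal A$ be the set of policies that appear in $\mathcal I$, and let

$$
G=\max\big(\{0\}\cup\{\Delta_h:h\in\mathcal A\}\big),\qquad D=\sum_{h\in\mathcal A}\Delta_h^2 .
$$

The learner knows $\mathcal I$, but not $V_h$. From $Z\ge16$ and $|\mathcal I|\le2000Z$ we get

$$
(J+7|\mathcal I|)\,\zeta\le Z^{-25}. \tag{3}
$$

At levels $k\ge1$ we have $B_h\le1/\mu$, and therefore

$$
(h,\bar\lambda)\in\mathcal I\quad\text{and}\quad s_{h,\bar\lambda}\le\epsilon/1000\qquad\text{for all }h\in\mathcal H. \tag{4}
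$$

We use the following standard facts.

**Lemma 3.1** ([19]). *Let $\Pi$ be a Poisson process with finite intensity $\varrho$, and let $\psi$ be bounded. Then $\mathbb E\sum_{z\in\Pi}\psi(z)=\int\psi\,d\varrho$ and $\mathbb E\prod_{z\in\Pi}(1+\psi(z))=\exp\int\psi\,d\varrho$. Keeping each point $z$ independently with probability $q(z)$ gives a Poisson process with intensity $q\varrho$.*

Let $\Pi$ have intensity $\nu/4$. For $(h,\lambda)\in\mathcal I$ and $|t|\le25\lambda$, define

$$
W_{h,t}(\Pi)=\prod_{z\in\Pi}\big(1+4tX_h(z)\big),\qquad v_{h,\lambda}=\frac{\log W_{h,25\lambda}}{25\lambda}-\frac{18\ell}{\lambda}-\epsilon .
$$

Each factor lies in $[1/2,3/2]$, and $\mathbb EW_{h,t}=e^{t\Delta_h}$. The score $v_{h,\lambda}$ is a lower confidence bound on $\Delta_h$. We combine the scores into the *certificate*

$$
F(\Pi)=\min_{c\ge0}\Big\{c+\zeta\sum_{(h,\lambda)\in\mathcal I}e^{25\lambda(v_{h,\lambda}-c)}\Big\}. \tag{5}
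$$

**Theorem 3.2.** *Within a level, $\mathbb EF$ is non-decreasing in $\mathbf n$. Moreover, for every $(h,\lambda)\in\mathcal I$,*

$$
\Delta_h-100s_{h,\lambda}-\epsilon\ \le\ \mathbb EF\ \le\ (G-\epsilon)_++|\mathcal I|\zeta . \tag{6}
$$

*Proof.* Let primes refer to $\mathbf n'\ge\mathbf n$ at the same level, so that $S'\ge S$ and $\mathcal I'\supseteq\mathcal I$. Obtain $\Pi$ from $\Pi'$ by keeping each record with probability $S/S'$. For every $(h,\lambda)\in\mathcal I$,

$$
\mathbb E\big[W_{h,25\lambda}(\Pi)\mid\Pi'\big]=\prod_{z\in\Pi'}\Big(1+100\lambda\frac{S}{S'}X_h(z)\Big)=W'_{h,25\lambda}(\Pi').
$$

For fixed $c$, the expression in (5) is affine in the vector $(W_{h,25\lambda})_{\mathcal I}$, with coefficients that depend only on the level. Hence $F$ is concave in this vector. Enlarging the index set can only increase $F$. Jensen's inequality gives $\mathbb E[F(\Pi)\mid\Pi']\le F'(\Pi')$, which proves the first claim.

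For the upper bound in (6), take $c=(G-\epsilon)_+$. Each exponential in (5) then has mean at most 1.

For the lower bound, put $u=v_{h,\lambda}-\ell/(25\lambda)$. Then $F\ge\min_c\{c+e^{25\lambda(u-c)}\}\ge u$. Lemma 3.1 and the inequality $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ give $\mathbb Eu\ge\Delta_h-100\lambda V_h-19\ell/\lambda-\epsilon$. $\square$

## 4 Monotone Learning Method

Selecting the policy with the best score typically gains more than $F$, and the excess need not be monotone. We therefore move only a fraction of about $F/\Delta_h$ toward the selected policy $h$. This aims at a gain of $F$ itself.

Near a tie, even a tiny additive error could break monotonicity. We handle this by multiplying each move by an independent unbiased estimate of $\Delta_h$, which makes every error quadratic in $\Delta$. A small *reserve* step, of size $\tau=\eta\kappa^3/100$, pays for these errors.

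### 4.1 Learning Algorithms

**Algorithm 1: Weights.** The input is a *design sample* with $m_j$ records from each logger $j$.

1. Draw independent $K_j,K_j'\sim\mathrm{Poisson}(m_j/4)$. If $K_j+K_j'>m_j$ for some $j$, return $w=0$. Otherwise put the first $K_j$ records of logger $j$ in $\Pi_1$, and the next $K_j'$ in $\Pi_2$.

2. On $\Pi_1$, let $(h^\circ,\lambda^\circ)$ maximize $v_{h,\lambda}$ over $\mathcal I$, and let $c^\circ=\min\{F,(v_{h^\circ,\lambda^\circ})_+\}$. Set
$$
w^\circ=c^\circ\int_0^{\lambda^\circ}t\,W_{h^\circ,-t}(\Pi_2)\,dt .
$$

3. At level 0, set $g=1$. At higher levels, form $\Pi_0$ by keeping each record of $\Pi_1$ with probability $\mu\bar f/S$. Compute $\bar\Delta_h=4\sum_{\Pi_0}f_h\delta/(\mu\bar f)$, and set $g=\mathbf 1\{\max_h\bar\Delta_h\le3\epsilon\}$.

4. For $h\in\mathcal A$, set $w_h=w^\circ\mathbf 1\{h=h^\circ\}+\tau g$.

5. On the whole design sample, compute $\hat\Delta_h=\sum X_h$, $\hat V_h=\sum X_h^2$, and $\hat s_h=\min_{\lambda:(h,\lambda)\in\mathcal I}(4\lambda\hat V_h+\ell/\lambda)$. Let $\mathcal B$ be the box $\{d:|d_h-\hat\Delta_h|\le\hat s_h\text{ for all }h\in\mathcal A\}$.

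6. Return $w$ if $\max_hw_h\le2/\epsilon$ and $\pi+(1-\epsilon)\sum_hw_hd_h(h-\pi)$ has nonnegative coefficients on $\mathcal H$ for every $d\in\mathcal B$. Otherwise return $w=0$.

The integral in step 2 estimates $1/\Delta^2=\int_0^\infty te^{-t\Delta}dt$. The gate in step 3 turns the reserve off when a clear improvement exists. Thinning makes its law the same throughout a level.

**Algorithm 2: Monotone Learner.**

1. Determine the level and $\mathbf m$. If $\mathcal I$ is empty, return $\pi$. Otherwise group the first $2m_j$ records of logger $j$ into pairs.

2. Let $\sigma$ be independent fair bits that send one record of each pair to the design sample and the other to a *test sample*. Let $w$ be the output of Algorithm 1 on the design sample, and let $\hat\Delta_h^{test}=\sum_{\text{test}}X_h$.

3. With $\theta=2\epsilon^2/J$, set $\gamma=1-4\epsilon+\theta\sum_j\log_2\max\{m_j,1\}$.

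4. Return
$$
\hat h=\pi+\gamma\sum_{h\in\mathcal A}\mathbb E_\sigma\big[w_h\hat\Delta_h^{test}\big]\,(h-\pi). \tag{7}
$$

Here $\mathbb E_\sigma$ averages over $\sigma$ and the randomness of Algorithm 1, with the logs held fixed. Note that $1-4\epsilon\le\gamma\le1-2\epsilon$.

### 4.2 About the Constraints

A single split can give negative coefficients, and clipping them would introduce bias. Averaging over splits removes the need to clip.

**Lemma 4.1.** *For every realization of the logs, (7) is a mixture of $\mathcal H$ with all weights at least $\epsilon\kappa/2$.*

*Proof.* For $|a|,|b|\le1/200$, let $u_1=a-b-4b^2$ and $u_2=b-a-4a^2$. Then $u_i^2\le2.1(a^2+b^2)$. Since $e^u\le1+u+\frac34u^2$ for $|u|\le1$, we get $\frac12(e^{u_1}+e^{u_2})\le1$.

Apply this to the two values of $\pm\lambda X_h$ in each pair, and multiply over pairs. For $(h,\lambda)\in\mathcal I$,

$$
\mathbb E_\sigma\exp\big(\pm\lambda(\hat\Delta_h^{test}-\hat\Delta_h)-4\lambda^2\hat V_h\big)\le1 .
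$$

Since $u_+\le e^{\lambda u}$, it follows that

$$
\mathbb E_\sigma\big(|\hat\Delta_h^{test}-\hat\Delta_h|-4\lambda\hat V_h-\ell/\lambda\big)_+\le2\zeta .
$$

Let $d$ be the coordinatewise projection of $\hat\Delta^{test}$ onto $\mathcal B$. Summing over $\mathcal I$ and using (3),

$$
\mathbb E_\sigma\sum_hw_h\,|\hat\Delta_h^{test}-d_h|\le4|\mathcal I|\zeta/\epsilon\le\epsilon\kappa/2 .
$$

Replace $\hat\Delta^{test}$ by $d$ in (7). By step 6, the result is a convex combination of a valid mixture and $\pi$, with weight $1-\gamma/(1-\epsilon)\ge\epsilon$ on $\pi$. Its coefficients are thus at least $\epsilon\kappa$. Undoing the replacement changes each by at most $\epsilon\kappa/2$. The coefficients always sum to 1. $\square$

For each fixed $\sigma$, the design and test samples are independent, and $\mathbb E\hat\Delta_h^{test}=\Delta_h$. This gives the exact identity

$$
R(\pi)-\mathbb ER(\hat h)=\gamma\,\Gamma,\qquad \Gamma=\sum_{h\in\mathcal A}\mathbb E[w_h]\,\Delta_h^2\ \ge0. \tag{8}
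$$

For the analysis, extend each logger's design records by an infinite i.i.d. sequence. Then $\Pi_1$ and $\Pi_2$ are always defined, and they are independent Poisson processes with intensity $\nu/4$. Let $p=\mathbb P(g=1)$ in this extended model. The intensity of $\Pi_0$ does not involve $S$, so *$p$ depends only on the level and the environment*. Put

$$
\xi=Z^{-10},\qquad \Psi=\mathbb EF+\tau pD .
$$

**Lemma 4.2.** *The following hold.*

1. *$\Gamma\ge\tau(p-\xi)D$.*
2. *If $G\le\epsilon$, then $\Gamma\le(\tau+\xi)D$.*
3. *$|\Gamma-\Psi|\le\xi$.*
4. *If $k=0$ or $G\le2\epsilon$, then $p\ge1-\xi$. If $k\ge1$ and $G>4\epsilon$, then $p\le\xi$.*

The proof is in the appendix. There and below, we use only these properties of $\tau$:

$$
\epsilon\kappa^3\le100\tau\le\min\{1,\kappa^3/\epsilon\}\ \text{ at every level},\qquad 100\tau=\epsilon\kappa^3\ \text{ at level }0. \tag{9}
$$

### 4.3 Main Theorem

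**Theorem 4.3.** *Let $\mathcal H$ be finite, let $\kappa>0$, and let $1/\eta\ge8$ be an integer. There is an absolute constant $C$ such that the following hold for any fixed, known loggers.*

*(a) Algorithm 2 is monotone.*

*(b) Let $\Lambda=\log\frac{Jn}{\kappa\eta}$ and $\omega=\min\{\eta,\,C\sqrt{\bar M\Lambda/n}\}$. Suppose that each $n_j$ is zero or at least $C\Lambda$, and that $1\le n\le2^{1/\omega}$. Then in every environment and for every $h\in\mathcal H$,*

$$
\mathbb ER(\hat h)\le R(h)+C\sqrt{\frac{(d_2(h)+d_2(\pi))\Lambda}{n}}+C\,\frac{(M(h)+M(\pi))\Lambda}{n}+7\omega .
$$

*Proof of (a).* Let primes refer to $\mathbf n'\ge\mathbf n$. By (8), we must show $\gamma'\Gamma'\ge\gamma\Gamma$. If $(k',\mathbf m')=(k,\mathbf m)$, the two outputs have the same law.

Otherwise $\gamma'\ge\gamma+\theta$. Indeed, within a level some $\log_2\max\{m_j,1\}$ has grown by at least 1, and across levels $\gamma'\ge1-\epsilon\ge\gamma+\epsilon$. We also have $D'\ge D$, $G'\ge G$ and $\xi'\le\xi$. By (9),

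$$
\theta\tau\epsilon^2\ge Z^{-5}/50\ge4\xi. \tag{10}
$$

*Case 1: $G\le\epsilon$ and $p'\ge1-\xi$.* Parts 1 and 2 of Lemma 4.2 and (10) give

$$
\gamma'\Gamma'\ge(\gamma+\theta)\tau(1-2\xi)D\ge(\gamma\tau+\theta\tau-2\xi)D\ge\gamma(\tau+\xi)D\ge\gamma\Gamma .
$$

*Case 2: $k'=k$.* Here $p'=p$, so Case 1 applies if $G\le\epsilon$. Suppose $G>\epsilon$. We claim that $\Psi\ge\tau\epsilon^2/2$. If $k=0$ or $G\le2\epsilon$, this follows from $p\ge1/2$ and $D\ge\epsilon^2$. Otherwise (4) and (6) give $\mathbb EF\ge G-1.1\epsilon\ge0.9\epsilon$.

Theorem 3.2 gives $\Psi'\ge\Psi$. By part 3 of Lemma 4.2 and (10),

$$
\gamma'\Gamma'-\gamma\Gamma\ge\theta\Psi-2\xi\ge0 .
$$

*Case 3: $k'>k$.* Here $\epsilon'\le\epsilon/4$, so Case 1 applies if $G'\le2\epsilon'$. Suppose $G'>2\epsilon'$. By (4), (6) and Lemma 4.2,

$$
\Gamma'\ge G'-1.2\epsilon'\ge\max\{0.4G',\ G-0.3\epsilon\}. \tag{11}
$$

It suffices to show $\Gamma\le\Gamma'$.

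First let $G\le\epsilon$, so that $\Gamma\le2\tau D$. By (2), $D\le G'/\kappa^3$ if $k=0$, and $D\le G^2/\kappa^3\le\epsilon G'/\kappa^3$ if $k\ge1$. In both cases (9) gives $\Gamma\le G'/50\le\Gamma'$.

Now let $G>\epsilon$. Then $\tau pD\le\epsilon/4$, for the following reasons.

- If $k=0$, then $\tau D\le\tau N\le\epsilon/100$.
- If $k\ge1$ and $G\le4\epsilon$, then $\tau D\le16\tau\epsilon^2/\kappa^3\le0.16\epsilon$.
- If $k\ge1$ and $G>4\epsilon$, then $\tau pD\le\xi N\le\epsilon/4$.

Therefore $\Gamma\le G-\epsilon+2\xi+\epsilon/4\le G-\epsilon/2$, which is at most $\Gamma'$ by (11). $\square$

*Proof of (b).* Consider any level with $\min\{\eta,1/n\}\le\epsilon\le\omega$. It has $\ell\le30\Lambda$. For large $C$, the hypotheses give $m_j\ge n_j/4$ for all $j$, and so $S\ge nh_{avg}/4$.

The level used by the learner is of this kind. The lower bound on $\epsilon$ follows from the definition of availability. The upper bound is immediate if $\omega=\eta$. If $\omega<\eta$, consider the level with $\omega/4<\epsilon\le\omega$. For large $C$ it has $\epsilon\ge1/n$ and $\mu\le n/(4\bar M)$. Since $\bar f\le\bar Mh_{avg}$, it is available.

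Using $f_h^2\le h^2+\pi^2$, we obtain

$$
V_h\le\frac{4(d_2(h)+d_2(\pi))}{n},\qquad B_h\le\frac{4(M(h)+M(\pi))}{n}.
$$

By (6), Lemma 4.2 and $\gamma\ge1-4\epsilon$,

$$
\mathbb ER(\hat h)\le R(h)+100s_{h,\lambda}+6\epsilon\qquad\text{for all }(h,\lambda)\in\mathcal I. \tag{12}
$$

Let $\lambda_0=\min\{\sqrt{\ell/V_h},\,1/(200B_h),\,\bar\lambda\}$. If $\lambda_0<\ell$, then $\ell V_h>1$ or $200\ell B_h>1$, and the claim is trivial for large $C$. Otherwise round $\lambda_0$ down to a multiple $\lambda$ of $\ell$. Then $\lambda\ge\lambda_0/2$, and

$$
s_{h,\lambda}\le3\sqrt{V_h\ell}+400B_h\ell+\epsilon/1000 .
$$

Substituting in (12) completes the proof. $\square$

If the tolerance is tuned to a bound on the size of the logs, the last term disappears.

**Corollary 4.4.** *Take $\eta=1/n_{\max}$ for an integer $n_{\max}\ge8$, and let $\Lambda=\log(Jn_{\max}/\kappa)$. The learner is monotone at all sample sizes. If $1\le n\le n_{\max}$ and each nonzero $n_j$ is at least $C\Lambda$, the bound of Theorem 4.3(b) holds without the term $7\omega$, for a larger absolute $C$.*

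*Proof.* We have $\omega\le1/n$ and $M(\pi)\ge1$. $\square$

**Choice of default.** The default may put weight $\kappa$ on each candidate and the rest on a well-covered incumbent $h_0\in\mathcal H$. If $\bar M\le M_0$ and $\kappa=1/(NM_0)$, convexity gives $d_2(\pi)\le d_2(h_0)+1$ and $M(\pi)\le M(h_0)+1$. The worst-covered candidate then affects Corollary 4.4 only through $\log M_0$.

**Computation.** One can sample exactly from (7) without enumerating the splits. One run of Algorithm 1 gives an unbiased estimate of each mixture weight $q_h$, bounded in absolute value by $T=1+2Nn/\epsilon$. This yields a coin of bias $b=(1-q_h/T)/2$, and Lemma 4.1 gives $2b\le1-\epsilon\kappa/(2T)$. When $2b\le1-a$ for a known $a>0$, Huber's Bernoulli factory [20] produces a $2b$-coin from $O(1/a)$ expected flips. Its complement has bias $q_h/T$, and rejection sampling over $h$ finishes the task. The expected number of runs is polynomial in $n$, $1/\kappa$ and $1/\eta$.

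## 5 The Price of Monotonicity

Theorem 4.3 involves the coverage of the default, the maximal weights, and a minimum size for each log. We now examine these in turn. As before, learners return mixtures of $\mathcal H$.

Write $\langle h,u\rangle=\mathbb E_x\sum_yh(y|x)u(x,y)$. The next lemma adapts the classical argument that unbiased tests are similar on the boundary [21].

**Lemma 5.1.** *Consider Bernoulli losses with means $r+tu$, where $u$ is bounded and $r$ is bounded away from 0 and 1. Suppose all policies in $\mathcal H$ have the same risk at $t=0$. Then every monotone learner satisfies $\mathbb E_{t=0}\langle\hat h,u\rangle=\langle\pi,u\rangle$ for all $\mathbf n$.*

*Proof.* Comparison with empty logs gives $t\,(\mathbb E_t\langle\hat h,u\rangle-\langle\pi,u\rangle)\le0$ for small $t$ of either sign. The second factor is continuous in $t$. $\square$

For a class of two distinct policies, this says that at such a tie the expected weights equal the default weights.

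**Theorem 5.2.** *Fix any finite class, loggers and context distribution. Consider a monotone learner whose default has $\kappa>0$, and let $K=\log(1/\kappa)$. Suppose $M(\pi)<\infty$ and $n\ge KM(\pi)^2/d_2(\pi)$. Then there are Bernoulli losses for which every $h\in\mathcal H$ satisfies*

$$
\mathbb ER(\hat h)-R(h)\ge\frac{\sqrt{d_2(\pi)}-2\sqrt{d_2(h)}}{48\sqrt{Kn}} .
$$

*Proof.* Take means $1/2+tu$ with $u=\pi/(nh_{avg})$. Put $V=d_2(\pi)/n$, $t=1/(24\sqrt{KV})$ and $a=4K$. The assumption on $n$ gives $2at\sup u\le1/3$.

Let $Y=\langle\hat h,u\rangle$. Lemma 5.1 gives $\mathbb E_0Y=V$. Since $\hat h\le\pi/\kappa$, we also have $0\le Y\le e^KV$.

The likelihood ratio against $t=0$ is $L=\prod_z(1+2tu\,(2\delta-1))$. For $a\ge1$ and $a|b|\le1/2$, Taylor's theorem gives

$$
\tfrac12\big[(1+b)^{-a}+(1-b)^{-a}\big]\le1+8a^2b^2 .
$$

The expectations of $u^2$ over all records sum to $V$, so $\mathbb E_0L^{-a}\le\exp(32a^2t^2V)$. Hölder's inequality gives $V^{a+1}\le(\mathbb E_0YL)^a\,\mathbb E_0[YL^{-a}]$. Hence

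$$
\mathbb E_tY\ge V\exp(-K/a-32at^2V)=Ve^{-1/4-2/9}\ge V/2 .
$$

The regret against $h$ equals $t(\mathbb E_tY-\langle h,u\rangle)$, and $\langle h,u\rangle\le\sqrt{Vd_2(h)/n}$ by Cauchy–Schwarz. $\square$

For example, take two actions, and let the two constant policies $h_1,h_2$ be both the loggers and the class. Fix $n_2\ge K$ and let $n_1\to\infty$. Then $d_2(h_1)/n\to0$, but the worst-case regret against $h_1$ stays bounded away from zero. If instead $\kappa=0$, Lemma 5.1 shows that on binary losses the learner never uses the omitted policy. Thus no monotone learner has a regret bound against each $h$ that vanishes with $d_2(h)/n$ and $M(h)/n$ alone.

**Theorem 5.3.** *For every $M\ge3$ there are a logger and two policies, with $\max_hd_2(h)\le3$ and $\bar M=M$, such that every monotone learner has worst-case expected regret at least $\frac1{60}\min\{1,M/n\}$ for every $n\ge1$.*

*Proof.* Use one context and actions $0,1,2$. Let $h=(1,0,0)$ and $h'=(0,1-1/M,1/M)$. The logger plays action 2 with probability $1/M^2$ and splits the rest equally. The divergence bounds follow by direct calculation.

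Take Bernoulli means $(\frac12,\frac12+t,\frac12+u)$. Let $\phi(t,u)$ be the learner's expected weight on $h'$, and let $\alpha$ be the default weight on $h'$. The function $\phi$ is a polynomial. By Lemma 5.1, $\phi(t,-(M-1)t)=\alpha$ for small $t$, and hence for all real $t$.

Let $|t|=\min\{1/2,M/(10n)\}$. At $u=-(M-1)t$, the formula for the law of a record defines a signed measure. Its $\ell_1$ distance from the law at $(t,0)$ is at most $2|t|/M$. Expanding the $n$-fold product,

$$
|\phi(t,0)-\alpha|\le(1+2|t|/M)^n-1\le e^{1/5}-1<1/4 .
$$

Choose the sign of $t$ so that the default puts weight at least $1/2$ on the worse policy at $(t,0)$. The expected regret there is at least $\frac14(1-1/M)|t|\ge|t|/6$. $\square$

On these instances, minimizing the IPS estimate has regret $O(n^{-1/2})$ uniformly in $M$. So the term $M/n$ in (1), which ordinary learners can avoid, is a real cost for monotone ones.

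**Theorem 5.4.** *For every $J$ there are $J$ loggers and two policies such that, at $n_1=\dots=n_J=1$, we have $\bar M=2$ and every monotone learner has worst-case expected regret at least $1/16$.*

*Proof.* Use one context and actions $0,\dots,J$. Logger $j$ is uniform on $\{0,j\}$. The policy $h$ plays 0, and $h'$ is uniform on $\{1,\dots,J\}$. Losses are Bernoulli, with mean $1/2$ for action 0 and $1/2+t_j$ for action $j$.

Define $\phi$ and $\alpha$ as above. The polynomial $\phi-\alpha$ has degree at most one in each $t_j$. By Lemma 5.1 it vanishes on the hyperplane $\sum_jt_j=0$, so it is divisible by $\sum_jt_j$. Comparing degrees in each variable shows that the quotient is constant.

Set all $t_j=t$, with the sign chosen so that the default puts weight at least $1/2$ on the worse policy. The expected weight on that policy is affine in $t$ and nonnegative at $|t|=1/2$. It is therefore at least $1/4$ at $|t|=1/4$. $\square$

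Minimizing the balanced IPS estimate has regret $O(J^{-1/2})$ here, so this obstruction is again due to monotonicity.

## 6 A Universally Consistent Variant

The class may also grow with the level.

**Theorem 6.1.** *Suppose the $\sigma$-field of $\mathcal X$ is countably generated. For any fixed, known loggers there is a monotone learner, returning mixtures of a countable class, with the following property. Let $I\subseteq\{1,\dots,J\}$ satisfy $\inf_{x,y}\sum_{j\in I}h_j(y|x)>0$. If $\min_{j\in I}n_j\to\infty$, then in every environment $\mathbb ER(\hat h)$ converges to the infimum of the risk over all policies.*

*Proof.* Fix a countable algebra that generates the $\sigma$-field. Let $e_1,e_2,\dots$ list the deterministic policies whose decision regions lie in this algebra. Every measurable set can be approximated in $P$-measure from the algebra, so $\inf_iR(e_i)$ is the optimal risk.

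Let $\pi=\sum_i2^{-i}e_i$ and $\eta=1/8$. At level $k$, put $r=1+\lfloor k/2\rfloor$ and use the class

$$
\mathcal H_k=\Big(e_1,\dots,e_r,\ \sum_{i>r}2^{r-i}e_i\Big).
$$

The same policy $\pi$ is a mixture of each $\mathcal H_k$, with smallest weight $\kappa=2^{-r}$. Keep $\tau$ at its level-0 value. Since $\kappa^3\ge\epsilon$ at every level, (9) holds.

All arguments within one level are unchanged. Across levels, the proof of Theorem 4.3(a) uses (9) and three further facts: $\xi'\le\xi$, $D'\ge D$, and $G'\ge\max_{h\in\mathcal H_k}\Delta_h$. The first holds because $\kappa$ does not increase. The other two hold because the last member of $\mathcal H_k$ is a convex combination of the members of $\mathcal H_{k'}$ that replace it. So the learner is monotone.

For large $k$, once $n_j\ge2^{1+1/\epsilon}$ for all $j\in I$, we have $S\ge2^{1/\epsilon}\inf\sum_{j\in I}h_j\ge\mu$. Hence the level tends to infinity. By (4) and (12), $\mathbb ER(\hat h)\le\min_{i\le r}R(e_i)+7\epsilon$. $\square$

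## 7 Conclusion

For a finite policy class and known fixed loggers, a learner can pool all the logs with a guarantee that no additional record increases its expected risk. Under the size conditions of Theorem 4.3, its regret has the form of the balanced bound of He et al., together with the same terms for its default. Both the dependence on the default and the term linear in the maximal weight are unavoidable for monotone learners over the class.

The result is theoretical. Its constants are large, and the algorithm enumerates the class. We have not determined the smallest sufficient number of records per logger, which lies between two and $C\Lambda$. We also leave open the optimal logarithmic factors, and whether the tolerance can be removed without a bound on the size of the logs.

## Appendix: Proof of Lemma 4.2

If $\mathcal I$ is empty, then $k=0$ and $\Gamma=F=D=0$, so there is nothing to prove. Otherwise we work in the extended Poisson model and put $\rho=Z^{-25}$.

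**Step 1: A good event.** Let $\tilde\Delta_h=4\sum_{\Pi_2}X_h$. Let $\mathcal E$ be the event that the following hold for all $j$ and all $(h,\lambda)\in\mathcal I$:

- (E0) $K_j+K_j'\le m_j$.
- (E1) $v_{h,\lambda}\le\Delta_h-17s_{h,\lambda}-\epsilon$.
- (E2) $|\hat\Delta_h-\Delta_h|\le s_{h,\lambda}$ and $\lambda\hat V_h\le2\lambda V_h+\ell/\lambda$.
- (E3) $\tilde\Delta_h\ge\Delta_h-4s_{h,\lambda}$.
- (E4) If $k\ge1$, then $|\bar\Delta_h-\Delta_h|\le\epsilon$.

We show that each one-sided inequality fails with probability at most $\zeta$.

For (E0) with $m_j>0$, Markov's inequality applied to $2^{K_j+K_j'}$ gives the bound $e^{m_j/2}2^{-m_j}\le e^{-m_j/6}\le\zeta$.

For (E1), use $\sqrt{1+a}\le1+a/2-a^2/10$ for $|a|\le1/2$. With $\beta=25\lambda$, Lemma 3.1 gives

$$
\mathbb EW_{h,\beta}^{1/2}\le\exp(\beta\Delta_h/2-0.4\beta^2V_h).
$$

So with probability at least $1-\zeta$, we have $\beta^{-1}\log W_{h,\beta}\le\Delta_h-20\lambda V_h+0.08\ell/\lambda$. This implies (E1).

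For the rest, the inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives

$$
\mathbb Ee^{\pm\lambda(\hat\Delta_h-\Delta_h)}\le e^{\lambda^2V_h},\qquad \mathbb Ee^{\lambda^2\hat V_h}\le e^{2\lambda^2V_h},
$$

$$
\mathbb Ee^{-\lambda(\tilde\Delta_h-\Delta_h)}\le e^{4\lambda^2V_h},\qquad \mathbb Ee^{\pm\bar\lambda(\bar\Delta_h-\Delta_h)}\le e^{8\bar\lambda^2/\mu}=e^{4\ell}.
$$

Markov's inequality gives (E2)–(E4), using $5\ell/\bar\lambda\le\epsilon$ for the last.

By (3), $\mathbb P(\mathcal E^c)\le\rho$. Part 4 of the lemma follows from (E4) and the definition of $g$.

**Step 2: On $\mathcal E$, the check in step 6 succeeds.** By (E2), $\hat s_h\le8s_{h,\lambda}$. So every $d\in\mathcal B$ satisfies $|d_h-\Delta_h|\le9s_{h,\lambda}$ for all $(h,\lambda)\in\mathcal I$. Fix such a $d$.

Write $\Delta=\Delta_{h^\circ}$, $s=s_{h^\circ,\lambda^\circ}$ and $a=w^\circ d_{h^\circ}$. If $c^\circ=0$, then $w^\circ=a=0$. If $c^\circ>0$, then (E1) gives $c^\circ\le\Delta-17s-\epsilon$. Since $0\le W_{h^\circ,-t}(\Pi_2)\le e^{-t\tilde\Delta_{h^\circ}}$, (E3) gives

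$$
0\le w^\circ\le\frac{c^\circ}{(\Delta-4s)^2}\le\frac1\epsilon .
$$

Using $(\Delta-17s)(\Delta+9s)\le(\Delta-4s)^2$, we obtain

$$
0\le a\le\frac{c^\circ}{\Delta-17s}\le1-\frac{\epsilon}{\Delta}. \tag{13}
$$

In either case $a\in[0,1]$ and $\max_hw_h\le2/\epsilon$.

Let $b=\tau g\max_h|d_h|$. The coefficient of $h$ in the combination tested in step 6 is at least $\pi_h(1-(1-\epsilon)a-Nb)-b$. This is nonnegative provided that

$$
1-(1-\epsilon)a\ge2b/\kappa. \tag{14}
$$

We verify (14) in three cases.

- If $g=0$, then $b=0$.
- If $k=0$, then $s_{h,\ell}\le1.01$ for $h\in\mathcal A$, so $b\le11\tau$. The left side of (14) is at least $\epsilon\ge22\tau/\kappa$.
- If $k\ge1$ and $g=1$, then (E4) gives $G\le4\epsilon$. So $a\le3/4$ by (13), and $b\le5\tau\epsilon/\kappa$ by (2) and (4). By (9), $2b/\kappa\le1/4$.

Thus on $\mathcal E$ the weights of step 4 are returned. In particular $w_h\ge\tau g$ on $\mathcal E$, which proves part 1.

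If $G\le\epsilon$, then (E1) forces $c^\circ=0$. So $\mathbb Ew_h\le\tau+2\rho/\epsilon\le\tau+\xi$, which proves part 2.

**Step 3: The gain tracks the certificate.** Let $\mathcal E_1\supseteq\mathcal E$ be the event that (E1) holds for all indices. It depends only on $\Pi_1$. Put $Y=\mathbf 1_{\mathcal E_1}w^\circ\Delta^2$.

On $\mathcal E_1\cap\{c^\circ>0\}$ we have $c^\circ\le1$, $\lambda^\circ\Delta\ge17\ell$ and $\Delta\ge17\lambda^\circ V_{h^\circ}$. Since $\Pi_2$ is independent of $\Pi_1$, on this event

$$
\mathbb E[Y\mid\Pi_1]=c^\circ\Delta^2\int_0^{\lambda^\circ}te^{-t\Delta}dt=c^\circ\big(1-(1+\lambda^\circ\Delta)e^{-\lambda^\circ\Delta}\big),
$$

which is within $\zeta$ of $c^\circ$.

Taking $c=(v_{h^\circ,\lambda^\circ})_+$ in (5) shows that $0\le F-c^\circ\le|\mathcal I|\zeta$. Taking $c=1$ shows that $\mathbb E[F\mathbf 1_{\mathcal E_1^c}]\le\rho+|\mathcal I|\zeta$. Together with (3), these give

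$$
|\mathbb EY-\mathbb EF|\le2\rho. \tag{15}
$$

On the same event, for $0\le t\le\lambda^\circ$, Lemma 3.1 gives

$$
\mathbb E\big[W_{h^\circ,-t}(\Pi_2)^2\mid\Pi_1\big]=e^{-2t\Delta+4t^2V_{h^\circ}}\le e^{-t\Delta}.
$$

By Minkowski's inequality, $\mathbb E[Y^2\mid\Pi_1]^{1/2}\le\Delta^2\int_0^\infty te^{-t\Delta/2}dt=4$. Off that event $Y=0$. Hence $\mathbb E[Y\mathbf 1_{\mathcal E^c}]\le4\sqrt\rho$.

On $\mathcal E$, Step 2 gives $\sum_hw_h\Delta_h^2=Y+\tau gD$. On $\mathcal E^c$, we have $\sum_hw_h\Delta_h^2\le2N/\epsilon$ and $\tau gD\le N$. Combining these with (15),

$$
|\Gamma-\Psi|\le2\rho+3Z\rho+4\sqrt\rho\le Z^{-10}=\xi .
$$

This proves part 3. $\square$
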